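\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemm}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{theorem}{Theorem}[section]

\newcommand\prob{{\mathbb P}}
\newcommand\ex{{\mathbb E}}
\newcommand\tests{{\mathcal T}}
\newcommand\good{{\mathcal G}}
\newcommand\iso{T_{\rm iso}}
\newcommand\amb{T_{\rm amb}}
\newcommand\tv{{\rm TV}}
\newcommand\Bc{{\overline B}}

\begin{document}

\title{Perfectly secure aggregation of correlated records via thinning and decoys}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A table has $n$ records, drawn independently from a known finite distribution, and each of $m$ agents sees one field of every record. Using private coins and public announcements, all agents must learn the whole table, while an eavesdropper who hears only the announcements must gain no information at all about any $k$ records. For card deals, this is the problem of perfectly safe aggregation studied by Fern\'andez-Duque.

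We determine which distributions allow it for large $n$. If the support satisfies a simple combinatorial condition, there is an error-free protocol with $k$ linear in $n$. It has $2m-1$ announcements, and for some distributions no protocol with a fixed speaking order has fewer. If the condition fails, then every error-free protocol discloses some table in its entirety. We also show that, when a vanishing probability of error is allowed, any $e^{nR}$ prescribed expectations can be left exactly unchanged for every $R$ below the secret key capacity. This rate is optimal unless it equals the entropy of a record. The protocols are not claimed to be computationally efficient.
\end{abstract}

\section{Introduction}

Suppose that several agents hold correlated pieces of confidential data and wish to pool them, but can only talk over a public channel. In the {\em secure aggregation of distributed information} problem of Fern\'andez-Duque and Goranko \cite{sadi}, the data is a deal of cards. Every agent must learn the deal, while an eavesdropper, Eve, must not learn the owner of any card. Fern\'andez-Duque \cite{shifted} showed that for certain hand sizes the agents can even achieve {\em perfect safety}: the probability that Eve assigns to an agent holding a card does not change at all.

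In both papers the cards stand in for arbitrary sensitive information. The protocols, however, rely on a special feature of cards, namely that the hands partition a known deck. This leaves open the question behind the model: {\em which kinds of distributed information can be aggregated with perfect safety?}

We answer it for tables of $n$ independent records with a known common distribution $P$ of finite support. A record has $m$ fields, and agent $i$ sees field $i$. Call a possible record $s$ {\em exposed} if the agents can be divided into two non-empty groups so that the fields of $s$ in the first group, combined with the fields of any possible record in the second, always form a possible record. Our main result, Theorem \ref{TheoDichotomy}, is the following dichotomy.
\begin{itemize}
\item If no record is exposed, there is $\delta>0$ such that for all large $n$ the agents can learn the table without error, by a discussion that is exactly independent of every set of $\lfloor\delta n\rfloor$ records. It takes $2m-1$ announcements.
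\item If some record is exposed, then for every $n$ and every error-free protocol there is a table that Eve learns completely.
\end{itemize}
Thus for large tables the weakest sensible guarantee, that Eve never learns everything, is attainable exactly when perfect safety of linear order is attainable. Only the support of $P$ matters.

The positive half follows from a theorem about arbitrary finite distributions, with no independence assumption (Theorem \ref{TheoMain}). The same method gives a sharp rate if the agents may err with vanishing probability while safety remains exact. Any $e^{nR}$ prescribed statistics of the table can then be protected if $R$ is below the secret key capacity of $P$, and no larger rate is possible unless that capacity is the full entropy of a record (Theorem \ref{TheoCapacity}).

Except in Corollary \ref{CorError}, Eve has no private information. The agents may use arbitrarily biased private coins, whereas in \cite{shifted} they choose uniformly among permitted announcements. We place no bounds on computation.

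\subsection{Comparison to known results}

The protocols of \cite{sadi} prevent Eve from being certain about the owner of a card. The shifted projection protocol of \cite{shifted} is perfectly safe for single cards. It needs a deck of $q^{d+1}$ cards of which one agent holds $q^{d+1}-q^d$, where $q$ is a prime power no smaller than the number of agents. Perfect security for sets of cards was introduced for two agents by Swanson and Stinson \cite{swanson,swanson2}. Other hand sizes, and a multi-agent version of this notion, are proposed as open problems in \cite{shifted}; Corollary \ref{CorCards} addresses both as a by-product.

For general distributions, Csisz\'ar and Narayan \cite{cn} determined the secret key capacity $C$. The closest result to ours is due to Tyagi, Narayan and Gupta \cite{tng}: the agents can learn the table while hiding one given function of each record, provided that its entropy is below $C$. There both the error and the leakage tend to zero. Here the leakage is always exactly zero, and in the dichotomy so is the error.

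Keys with zero error and zero leakage have been constructed for card deals \cite{fw} and for pairwise independent, linear and certain hypergraphical sources \cite{nn,chan,mcs}. Orlitsky and Wigderson \cite{ow} studied when two parties can agree on a secret at all. A key does not by itself solve our problem, since the discussion which produces it may disclose the records it is made from. Rassouli, Rosas and G\"und\"uz \cite{rrg} study disclosures that are exactly independent of each individual sample, but these are made by a single party who already holds all the data.

Several of our tools are borrowed. Announcements are described by splitting a posterior, as in \cite{am,rrg}. Hiding an observation in a random list is used for key agreement by Li and Anantharam \cite{la}. Reweighting a random sample to match moments exactly appears in \cite{ah,hlo}, and low-degree corrections of almost $k$-wise independent distributions appear in \cite{agm}. The zero-error impossibility proofs use the rectangle property of protocols \cite{kn}. The new ingredients are a way of thinning the possible deals that keeps prescribed expectations exact on every run, and a round of decoys that removes all remaining error without leakage.

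\subsection{Layout of the article}

Section \ref{SecExample} illustrates the ideas informally. Sections \ref{SecForm} and \ref{SecPerfect} define the model, and Section \ref{SecConvex} proves the facts about convexity that we need. Section \ref{SecProt} constructs the protocol and shows that it informs the agents; its safety is established in Section \ref{SecSafe}. Section \ref{SecWhich} contains the dichotomy, the accompanying lower bounds and the application to cards. Section \ref{SecError} treats vanishing error.

\section{Motivating examples}\label{SecExample}

In this section there are two agents, Alice and Bob, and a record is a pair listing Alice's field first.

\subsection{Records that cannot be protected}

Let the possible records be $(0,0)$, $(0,1)$ and $(1,1)$. The fields are correlated, so a secret key of positive rate can be extracted with small error. But suppose that Alice sees only zeros. Her column excludes none of Bob's columns, so if she is to be certain of his, the discussion must leave only one candidate for it. Eve then knows Bob's column too, and can repeat his reasoning to find Alice's.

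\subsection{Records that can be protected}

Now let a record be a uniformly chosen pair of {\em different} elements of $\mathbb Z_3$. Any two columns for Alice are both compatible with some column for Bob. Hence, unlike in \cite{shifted}, no safe first announcement is guaranteed to tell Bob what Alice holds.

Still, each column is compatible with only a fraction $(2/3)^n$ of the other agent's columns. Suppose that Alice hides her column in a short random list of possible columns, and Bob then hides his in a shorter one. Most of the tables that remain possible are {\em isolated,} in that either column identifies the table among those remaining. We call this {\em thinning.} Two difficulties remain: random lists keep Eve's probabilities only approximately unchanged, and a few tables are not isolated. We solve the first by choosing weighted lists with a few extra entries. The second is solved by decoys.

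\subsection{Decoys}

Suppose that the four pairs $(0,0)$, $(0,1)$, $(1,2)$, $(2,3)$ are equally likely, and that Eve must learn nothing about the parity of Bob's value. The last two pairs are isolated. If Bob holds $0$ or $1$, he simply announces his value. If he holds $2$ he announces the decoy $1$, and if he holds $3$ he announces the decoy $0$.

Alice knows from her own value whether to take Bob literally, so she always learns the pair. After either announcement Eve considers two equally likely pairs, of opposite parities. We will show that such decoys can be found whenever the isolated tables carry enough of the probability.

\section{Formalizing the problem}\label{SecForm}

\subsection{Basic terminology and notation}

The set of agents is $[m]=\{1,\dots,m\}$, where $m\geq 2$. A {\em cut} is a non-empty proper subset $B$ of $[m]$, and $\Bc$ is its complement. We write $x_B$ for $(x_i)_{i\in B}$ and $\nu(\phi)$ for the integral of a function $\phi$ against a measure $\nu$. Two measures {\em agree on} a space of functions if these integrals coincide for all of its members. Logarithms are natural, and $h$ is the binary entropy function. We keep the vocabulary of cards.

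\begin{definition}
A {\em source} is a probability distribution $\mu$ on a finite set $\Omega=\Omega_1\times\dots\times\Omega_m$. The elements of its support $S$ are {\em deals,} and $x_i$ is the {\em hand} of agent $i$ in the deal $x$.

If $P$ is a source with support $\Sigma$, then $P^n$ is the source consisting of $n$ independent samples from $P$, where agent $i$ holds the $i$-th coordinate of each. The elements of $\Sigma$ are then called {\em records.}
\end{definition}

\begin{definition}[Protocol]
A {\em protocol} consists of a finite sequence of speakers and, for each turn, a distribution on a finite set of tokens that depends only on the speaker's hand and the earlier tokens. A {\em run} is an initial sequence of tokens that has positive probability. It is {\em terminal} if it includes all turns. We write $\mu_\rho$ for the distribution of the deal given the run $\rho$, called the {\em posterior,} and $S_\rho$ for its support.
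\end{definition}

The probability of $\rho$ given $x$ is a product of $m$ factors, the $i$-th of which depends only on $\rho$ and $x_i$. Consequently,
\begin{equation}\label{EqBox}
S_\rho=S\cap(F_1\times\dots\times F_m)
\end{equation}
for some sets $F_i\subseteq\Omega_i$, where $F_i=\Omega_i$ if agent $i$ has not spoken.

We will specify announcements through their posteriors, using the following notation throughout. When the posterior is $\nu$ and agent $i$ is about to speak, $\pi$ is the distribution of her hand under $\nu$, $V$ is the support of $\pi$, and $\nu_a$ is $\nu$ conditioned on $x_i=a$. For a distribution $w$ on $V$ we put $\nu^w=\sum_a w(a)\nu_a$.

\begin{lemm}\label{LemmSplit}
If $\pi=\sum_\alpha c_\alpha w_\alpha$ is a finite convex combination of distributions on $V$, with all $c_\alpha>0$, then agent $i$ has an announcement whose token $\alpha$ leads to the posterior $\nu^{w_\alpha}$.
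\end{lemm}

\begin{proof}
Holding $a$, she says $\alpha$ with probability $c_\alpha w_\alpha(a)/\pi(a)$. Now apply Bayes' rule.
\end{proof}

\subsection{Informative protocols}

\begin{definition}[Informativity]
A deal $x\in T\subseteq S$ is {\em isolated in $T$} if no other deal in $T$ gives any agent the same hand as $x$ does. A protocol is {\em informative} if, for every terminal run $\rho$, all elements of $S_\rho$ are isolated in $S_\rho$.

A protocol has {\em error at most $\varepsilon$} if each agent can guess the deal from her hand and the terminal run, so that all guesses are correct with probability at least $1-\varepsilon$.
\end{definition}

Informative protocols are those with error zero. Their power is governed by the following parameter.

\begin{definition}[Overlap]
For a deal $y$ and a cut $B$, let
\[N(y,B)=\{x\in S:(x_B,y_\Bc)\in S\}.\]
The {\em overlap} of $\mu$ is $\eta(\mu)=\max_{y,B}\mu(N(y,B))$. A deal $y$ is {\em exposed} if $N(y,B)=S$ for some cut $B$.
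\end{definition}

Note that $0<\eta(\mu)\leq 1$, with $\eta(\mu)=1$ precisely when some deal is exposed. For $P^n$ the set $N(y,B)$ is a product over the records, so
\begin{equation}\label{EqPower}
\eta(P^n)=\eta(P)^n.
\end{equation}

\begin{lemm}\label{LemmFool}
Let $\rho$ be a terminal run of an informative protocol, $y\in S_\rho$ and $B$ a cut. Then $S_\rho\cap N(y,B)=\{y\}$.
\end{lemm}

\begin{proof}
If $x$ lies in the intersection, then $(x_B,y_\Bc)\in S_\rho$ by \eqref{EqBox}. This deal shares a hand with $x$ and a hand with $y$, so it equals both.
\end{proof}

\section{Perfect safety}\label{SecPerfect}

It will be convenient to protect linear spaces of statistics.

\begin{definition}[Perfect safety]
A {\em test space} is a linear space $\tests$ of real functions on $S$ that contains the constants. A protocol {\em preserves} $\tests$ if $\mu_\rho$ agrees with $\mu$ on $\tests$ for every terminal run $\rho$.

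For the source $P^n$, let $\tests_k$ be spanned by the functions that depend on at most $k$ records. For a card deal, let it be spanned by the functions that depend on the owners of at most $k$ cards. A protocol is {\em $k$-perfectly safe} if it preserves $\tests_k$.
\end{definition}

By averaging, the same agreement holds for non-terminal runs. A protocol is $k$-perfectly safe exactly when the run is independent of every set of $k$ records, or of the owners of every set of $k$ cards. For cards and $k=1$ this is the notion used in \cite{shifted}.

For error-free protocols the dimension of $\tests$ is not the right measure of its size, as a single very rare event can be impossible to protect. We use the following instead.

\begin{definition}[Leverage]
The {\em leverage} $\Lambda(\tests)$ is the least $\Lambda$ such that $\phi(x)^2\leq\Lambda\,\mu(\phi^2)$ for all $\phi\in\tests$ and $x\in S$.
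\end{definition}

If $(\phi_j)$ is an orthonormal basis of $\tests$ in $L^2(\mu)$, then the Cauchy--Schwarz inequality gives $\Lambda(\tests)=\max_x\sum_j\phi_j(x)^2$. This sum does not depend on the basis, and its mean is $\dim\tests$. In particular $\dim\tests\leq\Lambda(\tests)$.

\begin{lemm}\label{LemmLeverage}
\begin{enumerate}
\item The functions that are constant on the cells of a partition of $S$ form a test space of leverage $1/p$, where $p$ is the least probability of a cell.
\item For $P^n$ we have $\Lambda(\tests_k)\leq\binom nk p^{-k}$, where $p$ is the least probability of a record.
\item For a uniform deal of $n$ cards with fixed hand sizes, $\Lambda(\tests_k)\leq\binom nk m^k$.
\end{enumerate}
\end{lemm}

\begin{proof}
For the first claim, use the normalized indicators of the cells as a basis.

For the second, take an orthonormal basis $f_0=1,f_1,f_2,\dots$ of $L^2(P)$, so that $\sum_{j\geq1}f_j(s)^2=1/P(s)-1$. The tensor products with at most $k$ non-constant factors form an orthonormal basis of $\tests_k$. Hence
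\[\Lambda(\tests_k)\leq\sum_{j\leq k}\binom nj(1/p-1)^j\leq\binom nk\sum_{j\leq k}\binom kj(1/p-1)^j=\binom nkp^{-k}.\]

For the third, the permutations of the deck preserve $\mu$ and $\tests_k$ and act transitively on the deals. So $\sum_j\phi_j(x)^2$ is constant, and equals $\dim\tests_k\leq\binom nkm^k$.
\end{proof}

\section{Convex preliminaries}\label{SecConvex}

In this section we show how to turn approximate samples of a distribution into an exact splitting of it. Fix a distribution $\pi$ on a finite set $V$. All spaces of functions on $V$ are assumed to contain the constants, and all measures are non-negative.

A {\em halfspace} of such a space $U$ is a set $\{a\in V:u(a)>0\}$ with $u\in U$. The halfspaces have VC dimension at most $\dim U$, so by the Sauer--Shelah lemma there are at most $(|V|+1)^{\dim U}$ of them (see \cite[Chapter 13]{dgl}).

\begin{definition}
A measure $\sigma$ on $V$ {\em $\varepsilon$-covers $\pi$ on $U$} if $\pi(W)\leq\sigma(W)+\varepsilon$ for every halfspace $W$ of $U$.

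An {\em $(\varepsilon,d)$-correction} of $\sigma$ is a probability distribution $w=w'+w''$, where $0\leq w'\leq\sigma$ and $w''$ is a measure of mass at most $\varepsilon$ supported on at most $d$ points.
\end{definition}

\begin{lemm}\label{LemmCorrect}
If $\dim U\leq d$ and $\sigma$ $\varepsilon$-covers $\pi$ on $U$, then some $(\varepsilon,d)$-correction of $\sigma$ agrees with $\pi$ on $U$.
\end{lemm}

\begin{proof}
Consider the measures $w'+w''$, where $0\leq w'\leq\sigma$ and $w''$ has mass at most $\varepsilon$ and arbitrary support. Viewed as functionals on $U$, they form a compact convex set. Their maximum value at $u\in U$ is $\sigma(u_+)+\varepsilon\max u_+$, where $u_+=\max(u,0)$. Each set $\{u>t\}$ is a halfspace, so
\[\pi(u)\leq\int_0^{\max u_+}\pi(u>t)\,dt\leq\sigma(u_+)+\varepsilon\max u_+.\]
By the separation theorem, one of these measures agrees with $\pi$ on $U$. By Carath\'eodory's theorem for cones, $w''$ can be replaced by a measure on at most $d$ points that agrees with it on $U$. Since $1\in U$, the mass of $w''$ is unchanged and $w'+w''$ has mass $1$.
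\end{proof}

To apply Lemma \ref{LemmSplit}, the corrections must also average to $\pi$. This costs only one more dimension.

\begin{prop}\label{PropSplit}
Let $\dim U_0<d$, and let $\good$ be a finite family of measures on $V$. Suppose that for every space $U\supseteq U_0$ of dimension at most $d$, some member of $\good$ $\varepsilon$-covers $\pi$ on $U$. Then $\pi$ is a convex combination of at most $|V|$ distributions, each of which agrees with $\pi$ on $U_0$ and is an $(\varepsilon,d)$-correction of a member of $\good$.
\end{prop}

\begin{proof}
The set $\mathcal W$ of all such distributions is a finite union of polytopes, so its convex hull is compact. If $\pi$ were outside this hull, there would be a function $f$ with $w(f)>\pi(f)$ for all $w\in\mathcal W$. But Lemma \ref{LemmCorrect}, applied to $U=U_0+\mathbb Rf$, gives $w\in\mathcal W$ with $w(f)=\pi(f)$. The bound $|V|$ follows from Carath\'eodory's theorem.
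\end{proof}

\section{The thinning and decoy protocol}\label{SecProt}

Fix a source $\mu$ and a test space $\tests$. Write $\Lambda=\Lambda(\tests)$ and $\lambda=\ln(3^{m+5}|\Omega|)$.

\begin{definition}[Suitable pair]
The pair $(\mu,\tests)$ is {\em suitable} if
\[\eta(\mu)\leq\left(2^{m+15}\lambda^2\Lambda^5\right)^{-2^m}.\]
\end{definition}

The first round must make most deals isolated. With several agents a deal can be confused with another in many ways, and we keep track of all of them at once.

\begin{definition}[Separation]
A {\em pattern} is a triple $\gamma=(A,B,z)$, where $B$ is a cut, $A\subseteq\Bc$, and $z$ assigns a hand to each agent in $\Bc\setminus A$. For $T\subseteq S$, let $E_T(\gamma)$ be the set of $x\in T$ for which there is $y\in T$ with
\[y_B=x_B,\qquad y_{\Bc\setminus A}=z,\qquad y_j\neq x_j\ \text{ for all }j\in A.\]
A distribution $\nu$ with support $T$ is {\em $(i,\eta)$-separated} if $\nu(E_T(\gamma))\leq\eta$ for every pattern $\gamma=(A,B,z)$ with $A\subseteq[i]$.
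\end{definition}

There are at most $3^m|\Omega|$ patterns. For $A=\varnothing$, the set $E_S(\gamma)$ is either empty or of the form $N(y,B)$. Thus $\mu$ is $(0,\eta(\mu))$-separated.

Let $\tests^2\supseteq\tests$ be spanned by the products of two members of $\tests$, and put
\[d=(\dim\tests)^2+1\leq2\Lambda^2,\qquad\eta_i=(40\lambda d)^2\,\eta(\mu)^{2^{-i}}.\]
Then $\dim\tests^2<d$ and $\eta_i=40\lambda d\sqrt{\eta_{i-1}}$. For a suitable pair,
\begin{equation}\label{EqEta}
\eta(\mu)\leq\eta_0\leq\dots\leq\eta_m\leq\frac{6400\lambda^2\Lambda^4}{2^{m+15}\lambda^2\Lambda^5}\leq\frac1{2^{m+2}\Lambda}.
\end{equation}

\begin{definition}[Thinning and decoy protocol]
Let $(\mu,\tests)$ be suitable. The protocol has two rounds.

\smallskip\noindent{\em Thinning.} For $i=1,\dots,m$, agent $i$ makes an announcement with at most $|\Omega_i|$ tokens, such that every resulting posterior agrees with $\mu$ on $\tests^2$ and is $(i,\eta_i)$-separated. One such announcement is fixed in advance for each run.

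\smallskip\noindent{\em Decoys.} Let $\nu$ be the posterior after thinning and $T$ its support. Let $\iso$ be the set of deals isolated in $T$, and put $\amb=T\setminus\iso$ and $\theta=\nu(\amb)$. If $\theta=0$, all agents pass. Otherwise, take a basis $(\psi_j)$ of $\tests$ that is orthonormal for
\[\langle\phi,\psi\rangle=\sum_{x\in\iso}\nu(x)\phi(x)\psi(x),\]
and put $K(x,y)=\sum_j\psi_j(x)\psi_j(y)$. For $x\in\iso$ and $y\in\amb$, let
\begin{equation}\label{EqDecoy}
q_x(y)=\frac{\nu(y)}\theta\Big(1+\sum_{y'\in\amb}\nu(y')K(x,y')-\theta K(x,y)\Big).
\end{equation}
Each agent now announces a hand, in the order $m,1,\dots,m-1$. If her own hand is the one she holds in some $x\in\iso$, she announces her coordinate of a sample from $q_x$, conditioned on the coordinates already announced. Otherwise she announces her own hand.
\end{definition}

Our aim is to prove the following.

\begin{theorem}\label{TheoMain}
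For every suitable pair $(\mu,\tests)$, the thinning and decoy protocol is well defined, is informative and preserves $\tests$. It can be carried out in $2m-1$ announcements and has at most $|\Omega|^2$ terminal runs.
\end{theorem}

The last bound means that the protocol needs at most about twice as many bits as naming an element of $\Omega$. We first show that the thinning announcements exist.

\begin{lemm}\label{LemmThin}
Suppose that the posterior $\nu$ is $(i-1,\eta)$-separated, where $0<\eta\leq1$. Then agent $i$ has an announcement with at most $|\Omega_i|$ tokens, after which every posterior agrees with $\nu$ on $\tests^2$ and is $(i,40\lambda d\sqrt\eta)$-separated.
\end{lemm}

\begin{proof}
Let $T$ be the support of $\nu$ and $L=\lfloor\eta^{-1/2}\rfloor$, so that $L^2\eta\leq1$ and $1/L\leq2\sqrt\eta$. Call a pattern $(A,B,z)$ {\em old} if $A\subseteq[i-1]$, and {\em new} if $i\in A\subseteq[i]$. For an old pattern $\gamma$ and $a\in V$, put $g_\gamma(a)=\nu_a(E_T(\gamma))$. By assumption $\pi(g_\gamma)\leq\eta$. For a new pattern $\gamma$ and $b\in V$, let $\gamma[b]$ be the old pattern obtained by removing $i$ from $A$ and extending $z$ by $z_i=b$.

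\smallskip\noindent{\em Good lists.} Call a list $a_1,\dots,a_L\in V$ {\em good} if
\begin{align}
\sum_t g_\gamma(a_t)&\leq\lambda&&\text{for every old }\gamma,\label{EqOld}\\
\sum_t\min\Big\{1,\sum_{s\neq t}g_{\gamma[a_s]}(a_t)\Big\}&\leq2\lambda&&\text{for every new }\gamma.\label{EqNew}
\end{align}
We claim that $L$ independent samples from $\pi$ form a good list with probability at least $0.9$.

Suppose that $Z_1,\dots,Z_L\in[0,1]$ are revealed in turn, and that each has conditional expectation at most $L\eta$ given the past. Since $e^Z\leq1+2Z$ on $[0,1]$, we have $\ex\exp(\sum_t Z_t)\leq(1+2L\eta)^L\leq e^2$, and so $\prob(\sum_t Z_t>\lambda)\leq e^{2-\lambda}$. This applies to the sum in \eqref{EqOld}. It also applies to the sum in \eqref{EqNew} with $s$ restricted to $s<t$ and, revealing the list backwards, with $s$ restricted to $s>t$. The sum in \eqref{EqNew} is at most the total of these two. Hence the list fails to be good with probability at most $2\cdot3^m|\Omega|e^{2-\lambda}=2e^2/3^5<0.1$.

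\smallskip\noindent{\em The announcement.} To a list associate the measure $\sigma$ that gives mass $2/L$ to each entry, counted with multiplicity. Let $\good$ consist of the measures of the good lists, and put $\varepsilon=16\lambda d/L$.

Fix a space $U$ on $V$ of dimension at most $d$. It has at most $e^{\lambda d}$ halfspaces. If a halfspace $W$ has $\pi(W)>\varepsilon$, then by Chernoff's bound a random list has $\sigma(W)<\pi(W)$ with probability at most $e^{-L\varepsilon/8}=e^{-2\lambda d}$. So $\sigma$ $\varepsilon$-covers $\pi$ on $U$ except with probability at most $e^{-\lambda d}<0.1$. In particular, some member of $\good$ does.

We may therefore apply Proposition \ref{PropSplit} to
\[U_0=\{a\mapsto\nu_a(\phi):\phi\in\tests^2\},\]
followed by Lemma \ref{LemmSplit}. Every resulting posterior $\nu^w$ agrees with $\nu$ on $\tests^2$. Moreover, $w=w'+w''$ is an $(\varepsilon,d)$-correction of the measure of a good list $a_1,\dots,a_L$.

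\smallskip\noindent{\em Separation.} Let $J$ be the support of $w''$ and $T'\subseteq T$ the support of $\nu^w$. In every deal of $T'$, agent $i$ holds an entry of the list or a member of $J$. If $\gamma$ is old, then $E_{T'}(\gamma)\subseteq E_T(\gamma)$, and \eqref{EqOld} gives
\[\nu^w(E_{T'}(\gamma))\leq w(g_\gamma)\leq\varepsilon+2\lambda/L.\]

Now let $\gamma$ be new. Suppose that $x\in E_{T'}(\gamma)$ has $x_i=a_t$, and let $y\in T'$ be a witness for $x$. Then $y_i\neq a_t$, so either $y_i\in J$ or $y_i=a_s$ for some $s\neq t$. Also $x\in E_T(\gamma[y_i])$. It follows that
\[\nu_{a_t}(E_{T'}(\gamma))\leq\min\Big\{1,\sum_{s\neq t}g_{\gamma[a_s]}(a_t)\Big\}+\sum_{b\in J}g_{\gamma[b]}(a_t).\]
Sum over $t$, using \eqref{EqNew} for the first term and \eqref{EqOld} for each of the at most $d$ patterns $\gamma[b]$. We obtain
\[\nu^w(E_{T'}(\gamma))\leq\varepsilon+\frac2L(2\lambda+d\lambda).\]
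Since $d\geq2$, both bounds are at most $20\lambda d/L\leq40\lambda d\sqrt\eta$.
\end{proof}

\begin{lemm}\label{LemmIsProt}
The protocol is well defined for every suitable pair.
\end{lemm}

\begin{proof}
The thinning round exists by Lemma \ref{LemmThin}, \eqref{EqEta} and induction on $i$. Let $\nu$ be a posterior at its end. If $x\in\amb$, then some $y\in T$ coincides with $x$ exactly on a cut $B$, and so $x\in E_T(\Bc,B,\varnothing)$. As $\nu$ is $(m,\eta_m)$-separated,
\[\theta\leq2^m\eta_m\leq\frac1{4\Lambda}.\]

For $\phi\in\tests$ we have $\nu(\phi^2)=\mu(\phi^2)$, whence
\[\langle\phi,\phi\rangle\geq\mu(\phi^2)-\theta\max\phi^2\geq(1-\theta\Lambda)\mu(\phi^2)\geq\tfrac12\mu(\phi^2).\]
So $\langle\cdot,\cdot\rangle$ is an inner product on $\tests$, and $\phi(x)^2\leq2\Lambda\langle\phi,\phi\rangle$ for every $x\in S$. Taking $\phi=K(\cdot,x)$ gives $K(x,x)\leq2\Lambda$, and then $|K(x,y)|\leq2\Lambda$ by Cauchy--Schwarz. The bracket in \eqref{EqDecoy} is thus at least $1-4\theta\Lambda\geq0$. When \eqref{EqDecoy} is summed over $y$, the two terms involving $K$ cancel. Hence $q_x$ is a probability distribution on $\amb$.

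Finally, a hand that occurs in some $x\in\iso$ occurs in no other deal of $T$, so each agent's instructions are unambiguous.
\end{proof}

\begin{lemm}\label{LemmInf}
The protocol is informative for every suitable pair. If $\theta>0$, the hands announced in the decoy round form a deal $Y\in\amb$. This is the actual deal $x$ when $x\in\amb$, and has distribution $q_x$ when $x\in\iso$.
\end{lemm}

\begin{proof}
If $\theta=0$, all possible deals are already isolated. Assume that $\theta>0$. If $x\in\iso$, then every agent identifies $x$ from her hand, and together they sample $q_x$ one coordinate at a time. If $x\in\amb$, no agent's hand occurs in an isolated deal, so all announce their own hands.

It follows that, once $Y=y$ has been announced, the possible deals lie in $\iso\cup\{y\}$. Of any two deals in this set at least one is isolated in $T$, so they have no hand in common.
\end{proof}

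\section{Perfect safety of the thinning and decoy protocol}\label{SecSafe}

Thinning preserves $\tests$ by construction. Hearing $Y=y$ makes the deal $y$ more likely, and we must check that the decoys compensate for this exactly.

\begin{lemm}\label{LemmSafe}
The protocol preserves $\tests$ for every suitable pair $(\mu,\tests)$.
\end{lemm}

\begin{proof}
Condition on a run of the thinning round, with posterior $\nu$, and let $X$ be the deal. We may assume that $\theta>0$. Fix $\phi\in\tests$ and $y\in\amb$. Expanding $\phi$ in the basis $(\psi_j)$ shows that
\[\sum_{x\in\iso}\nu(x)\phi(x)K(x,y')=\phi(y')\qquad\text{for all }y'\in S.\]
By Lemma \ref{LemmInf} and \eqref{EqDecoy},
\begin{align*}
\ex\big[\phi(X)\mathbf 1_{Y=y}\big]&=\nu(y)\phi(y)+\sum_{x\in\iso}\nu(x)\phi(x)q_x(y)\\
&=\nu(y)\phi(y)+\frac{\nu(y)}\theta\Big(\sum_{x\in\iso}\nu(x)\phi(x)+\sum_{y'\in\amb}\nu(y')\phi(y')-\theta\phi(y)\Big)\\
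&=\frac{\nu(y)}\theta\,\nu(\phi).
\end{align*}
The case $\phi=1$ gives $\prob(Y=y)=\nu(y)/\theta$. Therefore $\ex[\phi(X)\mid Y=y]=\nu(\phi)=\mu(\phi)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{TheoMain}]
The first assertion combines Lemmas \ref{LemmIsProt}, \ref{LemmInf} and \ref{LemmSafe}. The two turns of agent $m$ are consecutive and can be merged, which leaves $2m-1$ announcements. In each round agent $i$ has at most $|\Omega_i|$ tokens, so there are at most $|\Omega|^2$ terminal runs.
\end{proof}

\section{Finding the sources that can be aggregated}\label{SecWhich}

\subsection{Independent records}

We can now prove our main result.

\begin{theorem}\label{TheoDichotomy}
Let $P$ be a source for $m\geq2$ agents.
\begin{enumerate}
\item If no record is exposed, there is $\delta>0$ such that, for all large $n$, the source $P^n$ has an informative and $\lfloor\delta n\rfloor$-perfectly safe protocol with $2m-1$ announcements.
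\item If a record $s$ is exposed, then for every $n$ and every informative protocol for $P^n$, each terminal run $\rho$ that can occur on the deal $(s,\dots,s)$ has $S_\rho=\{(s,\dots,s)\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
In the first case $\eta(P)<1$. Let $p$ be the least probability of a record, and choose $\delta\in(0,1/2]$ with
\[5\cdot2^m\big(h(\delta)+\delta\ln(1/p)\big)<\ln(1/\eta(P)).\]
For $k=\lfloor\delta n\rfloor$, Lemma \ref{LemmLeverage} gives $\ln\Lambda(\tests_k)\leq n(h(\delta)+\delta\ln(1/p))$. Also $\lambda=O(n)$. By \eqref{EqPower}, the pair $(P^n,\tests_k)$ is suitable for large $n$, and Theorem \ref{TheoMain} applies.

In the second case, $y=(s,\dots,s)$ satisfies $N(y,B)=\Sigma^n$ for some cut $B$, and the claim follows from Lemma \ref{LemmFool}.
\end{proof}

The protocol of \cite{shifted} needs only one announcement per agent. For general sources this is not enough.

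\begin{prop}\label{PropRounds}
Let $P$ be uniform on $\{s\in\mathbb Z_3^m:s_1+\dots+s_m\neq0\}$. Then no record is exposed, and for every $n\geq1$, every informative and $1$-perfectly safe protocol for $P^n$ has at least $2m-1$ announcements.
\end{prop}

\begin{proof}
Given a record $s$ and a cut $B$, choose $s'_B$ so that $(s'_B,s_\Bc)$ sums to zero, and extend $s'_B$ to a record $s'$. Then $s'\notin N(s,B)$, so $s$ is not exposed.

Consider a protocol as in the statement. Let $\ell$ be an agent who never speaks, if there is one, and otherwise the agent whose first turn comes last. Let $\rho$ be a run consisting of all turns before $\ell$ first speaks. In \eqref{EqBox}, the set $F_\ell$ contains every hand.

Fix $i\neq\ell$. By safety, $F_i$ contains two distinct hands $a,a'$. Choose hands in $F_j$ for all $j\neq i,\ell$. In each record, at most two values of the field of $\ell$ give a zero sum with $a$ or with $a'$, so we can choose one that does neither. This produces two deals in $S_\rho$ that differ only in the hand of $i$. If $i$ never spoke after $\rho$, both would remain possible on some terminal run, contradicting informativity.

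Thus all $m-1$ agents other than $\ell$ speak after $\rho$. In particular $\rho$ is not terminal, so $\ell$ does speak. By the choice of $\ell$, the others also speak during $\rho$. This accounts for $2m-1$ turns.
\end{proof}

\subsection{Arbitrary sources}

For fixed $m$, Theorem \ref{TheoMain} protects every test space whose leverage is at most a fixed power of $1/\eta(\mu)$, up to a factor polylogarithmic in $|\Omega|$. Apart from degenerate sources, a condition of this kind is necessary.

\begin{prop}\label{PropConverse}
Suppose that no deal is isolated in $S$ and that none has probability above $1/2$. Then some test space of leverage at most $8/\eta(\mu)$ is preserved by no informative protocol.
\end{prop}

\begin{proof}
Write $\eta=\eta(\mu)$. By Lemma \ref{LemmLeverage}, it suffices to partition $S$ into cells of probability at least $\eta/8$, so that every informative protocol has a terminal run on which some cell is impossible.

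If some deal $x$ has $\mu(x)\geq\eta/8$, use $\{x\}$ and its complement. Another deal $x'$ shares a hand with $x$, and $x$ is impossible on any terminal run on which $x'$ is possible.

Otherwise, take $y$ and $B$ with $\mu(N(y,B))=\eta$. Adding one deal at a time, form two disjoint subsets of $N(y,B)$, each of probability between $\eta/8$ and $\eta/4$. Let the rest of $S$ be a third cell. By Lemma \ref{LemmFool}, a terminal run on which $y$ is possible excludes one of the first two cells.
\end{proof}

\subsection{Card deals}

Since Theorem \ref{TheoMain} assumes no independence, it also applies to cards, with no arithmetic restriction on the deck and no need for a dominant hand.

\begin{corollary}\label{CorCards}
For each $m\geq2$ there is $c>0$ such that every uniform card deal among $m$ agents, with fixed hand sizes of which the smallest is $a\geq1$, has an informative and $\lfloor ca\rfloor$-perfectly safe protocol.
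\end{corollary}

\begin{proof}
Let the deck have $n$ cards, put $u=\ln(n/a)\geq\ln2$, and let $k=\lfloor ca\rfloor$ with $c<1$. If $k=0$ the agents announce their hands, so assume that $a\geq1/c$.

A deal lies in $N(y,B)$ exactly when the agents in $B$ together hold the same cards as in $y$. They hold between $a$ and $n-a$ cards, so $\ln(1/\eta(\mu))\geq\ln\binom na\geq au$. On the other hand, Lemma \ref{LemmLeverage} and $|\Omega|\leq2^{mn}$ give
\[\ln\Lambda(\tests_k)\leq k\ln\frac{emn}k\leq ca\Big(u+\ln\frac{em}c\Big),\qquad\ln\lambda\leq u+\ln a+O_m(1).\]
Hence $\ln(2^{m+15}\lambda^2\Lambda^5)/(au)$ tends to $0$ as $c\to0$, uniformly in $a\geq1/c$ and $u\geq\ln2$. For small enough $c$, the pair $(\mu,\tests_k)$ is therefore suitable.
\end{proof}

\section{Allowing a small probability of error}\label{SecError}

Noisy measurements often have full support, in which case every record is exposed. We now show that perfect safety can be recovered for such sources if the agents accept a vanishing error, and we find the exact rate.

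Fix $P$. Let $H(B)$ be the entropy of the fields in $B$ of one record, and put $H=H([m])$. For $r\in\mathbb R^m$ write $r(B)=\sum_{i\in B}r_i$. Call $r$ {\em admissible} if $r(B)\geq H-H(\Bc)$ for every cut $B$, and define
\[C=H-\min\{r([m]):r\text{ is admissible}\}.\]
This is the formula of Csisz\'ar and Narayan \cite{cn} for the secret key capacity. We use only the formula.

\begin{theorem}\label{TheoCapacity}
\begin{enumerate}
\item If $0\leq R<C$, there are $\varepsilon_n\to0$ such that every test space for $P^n$ of dimension at most $e^{nR}$ is preserved by a protocol with one announcement per agent and error at most $\varepsilon_n$.
\item If $C<H$ and $R>C$, there are test spaces for $P^n$ of dimension at most $e^{nR}$ that are preserved by no sequence of protocols whose error tends to zero.
\end{enumerate}
\end{theorem}

Note that the first part makes no assumption on leverage. To prove it, we take a version of the usual random binning protocol, which need not be safe, and imitate it by a protocol that is.

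\subsection{The reference protocol}

Write $\mu=P^n$. Fix $\beta>0$ with $R+(m+2)\beta<C$, and let $r^0$ be an optimal admissible vector. For a cut $B$ we have $r^0(B)=H-C-r^0(\Bc)\leq H(B)-C$, and the same bound holds for $B=[m]$. So $r_i=r^0_i+\beta$ satisfies
\begin{align}
r(B)&\geq H-H(\Bc)+\beta&&\text{for every cut }B,\label{EqLow}\\
r(B)&\leq H(B)-R-2\beta&&\text{for every non-empty }B\subseteq[m].\label{EqUp}
\end{align}
Put $p_i=e^{-nr_i}$, $p_B=\prod_{i\in B}p_i$ and $L=e^{n(R+\beta)}$.

In the {\em reference protocol,} each agent $i=1,\dots,m$ draws a set $F_i^\circ$ that contains each of her conceivable hands independently with probability $p_i$. She adds her actual hand and announces the resulting set $F_i$. If $Q_i$ is the distribution of $F_i^\circ$, then a set $F$ is announced with probability $Q_i(F)/p_i$ when it contains her hand. The posterior is therefore $\mu$ conditioned on $x_j\in F_j$ for the sets announced so far.

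Call a deal $x$ {\em typical} if, for every $B\subseteq[m]$, the marginal probability $\mu(x_B)$ lies between $e^{-n(H(B)+\beta/3)}$ and $e^{-n(H(B)-\beta/3)}$. By the law of large numbers, the deal is typical with probability $1-o(1)$. At the end each agent guesses a typical deal in $F_1\times\dots\times F_m$ that matches her hand, if there is one. Call a hand of agent $i$ {\em heavy} if its posterior probability just before her turn exceeds $p_i/L$, and {\em light} otherwise. An execution {\em fails} if some guess is wrong or some agent's actual hand is heavy.

\begin{lemm}\label{LemmReference}
The reference protocol fails with probability $o(1)$.
\end{lemm}

\begin{proof}
Suppose that the actual deal $x$ is typical. A wrong guess is a typical deal $y$ that differs from $x$ exactly on some cut $B$. At most $e^{n(H-H(\Bc)+2\beta/3)}$ typical deals have $y_\Bc=x_\Bc$, and each that differs from $x$ throughout $B$ lies in $F_1\times\dots\times F_m$ with probability $p_B$. By \eqref{EqLow}, a wrong guess occurs with probability at most $2^me^{-n\beta/3}$.

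The posterior probability of $x_i$ before the turn of agent $i$ is $M/Z$, where
\[Z=\mu\{y:y_j\in F_j\text{ for }j<i\},\qquad M=\mu\{y:y_i=x_i,\ y_j\in F_j\text{ for }j<i\}.\]
The run $F_1,\dots,F_{i-1}$ has overall probability $(Z/p_{[i-1]})\prod_{j<i}Q_j(F_j)$, so $Z<p_{[i-1]}/n$ with probability at most $1/n$. For a fixed typical $x$, classify $y$ by the set $B=\{j\leq i:y_j=x_j\}$. Then \eqref{EqUp} gives
\[\ex[M\mid x]\leq\sum_{B:\,i\in B\subseteq[i]}\mu(x_B)\,\frac{p_{[i]}}{p_B}\leq2^mp_{[i]}\,e^{-n(R+5\beta/3)}.\]
By Markov's inequality, with probability $1-o(1)$ we have $M/Z\leq n^22^mp_ie^{-n(R+5\beta/3)}$. This is at most $p_i/L$ for large $n$.
\end{proof}

\subsection{Shadowing the reference protocol}

Write $\tv$ for total variation distance. A distribution $\nu$ on deals {\em $t$-shadows} a run of the reference protocol if $\nu$ is within distance $t$ of the posterior of that run, and the probability of failure given that run is at most $t$.

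\begin{lemm}\label{LemmShadow}
The following holds for all large $n$. Let $\dim\tests\leq e^{nR}$ and $e^{-n\beta/4}\leq t\leq1/10$. If the posterior $\nu$ $t$-shadows a reference run of length $i-1$, then agent $i$ has an announcement after which every posterior agrees with $\nu$ on $\tests$ and $35t$-shadows a reference run of length $i$.
\end{lemm}

\begin{proof}
Let $\nu^*$ be the posterior of the given reference run, and define $\pi^*$ and $\nu^*_a$ from $\nu^*$ as $\pi$ and $\nu_a$ are defined from $\nu$. For $a$ in the support of $\pi^*$ but outside $V$, set $\nu_a=\nu^*_a$. On the support of $\pi^*$, put $\Delta(a)=\tv(\nu_a,\nu^*_a)$. Then
\[\pi^*(\Delta)=\tv\Big(\sum_a\pi^*(a)\nu_a,\ \nu^*\Big)\leq\tv(\pi^*,\pi)+\tv(\nu,\nu^*)\leq2t.\]

The next reference token is $F=F^\circ\cup\{a\}$, where $F^\circ\sim Q_i$ and $a\sim\pi^*$ are independent. It changes $\pi^*$ to $\pi^*_F=\pi^*(\cdot\mid F)$, and $\ex\,\pi^*_F=\pi^*$. Call $F$ {\em good} if $\pi^*_F(\Delta)\leq20t$ and the probability of failure given the extended run is at most $10t$. By Markov's inequality, $F$ is good with probability at least $0.8$. Let $\good$ consist of the restrictions to $V$ of the measures $\pi^*_F$ with $F$ good.

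Put $d=\dim\tests+1$, and fix a space $U$ on $V$ of dimension at most $d$. We claim that some member of $\good$ $15t$-covers $\pi$ on $U$. Split $\pi^*=\pi^{\rm l}+\pi^{\rm h}$ into its restrictions to the light and the heavy hands. The mass of $\pi^{\rm h}$ is at most $t$, because a heavy hand is a failure. So, except with probability at most $0.2$, the hand $a$ is light and $\pi^{\rm h}(F^\circ)\leq10tp_i$.

For any set $W$ of hands, $\pi^{\rm l}(F^\circ\cap W)/p_i$ is a sum of independent terms in $[0,1/L]$, with mean $\pi^{\rm l}(W)\leq1$. By Bernstein's inequality, it deviates from its mean by more than $t$ with probability at most $2e^{-Lt^2/3}$. We have $Lt^2\geq e^{n(R+\beta/2)}$, whereas $U$ has $\exp(O(ne^{nR}))$ halfspaces. Thus, for large $n$ and except with probability $0.1$, no such deviation occurs for any halfspace or for the set of all hands.

It follows that some good $F$ has all of these properties. For this $F$ and every halfspace $W$,
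\[\frac{\pi^*(F)}{p_i}\leq(1+t)+10t+\frac1L\leq1+12t,\qquad\frac{\pi^*(F\cap W)}{p_i}\geq\pi^*(W)-2t\geq\pi(W)-3t.\]
Hence $\pi(W)\leq(1+12t)\pi^*_F(W)+3t\leq\pi^*_F(W)+15t$, which proves the claim.

Apply Proposition \ref{PropSplit} with $U_0=\{a\mapsto\nu_a(\phi):\phi\in\tests\}$, and then Lemma \ref{LemmSplit}. Every resulting posterior $\nu^w$ agrees with $\nu$ on $\tests$. Here $w=w'+w''$, where $w'\leq\pi^*_F$ for some good $F$, and $w'$ has mass at least $1-15t$. The reference posterior after $F$ is $\sum_a\pi^*_F(a)\nu^*_a$. Since $w'$ lies below both $w$ and $\pi^*_F$, its distance from $\nu^w$ is at most $w'(\Delta)+15t\leq35t$.
\end{proof}

For the converse we use the entropy argument of \cite{cn}, which we include to make clear that it covers randomized protocols.

\begin{lemm}\label{LemmEntropy}
Consider protocols for $P^n$ whose error tends to zero. Any function of the deal that is independent of the terminal run has entropy at most $nC+o(n)$.
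\end{lemm}

\begin{proof}
Let $X$ be the deal and $\rho=\alpha_1,\alpha_2,\dots$ the terminal run. Let $nr'_i$ be the sum of $I(X;\alpha_t\mid\alpha_{<t})$ over the turns of agent $i$. For a cut $B$, the quantity $I(X_B;\alpha_t\mid X_\Bc,\alpha_{<t})$ is zero if the speaker is outside $B$, and is at most $I(X;\alpha_t\mid\alpha_{<t})$ otherwise. With Fano's inequality this gives
\[nr'(B)\geq I(X_B;\rho\mid X_\Bc)\geq n(H-H(\Bc))-o(n).\]
So $r'$ becomes admissible after adding $o(1)$ to each coordinate, and $I(X;\rho)=nr'([m])\geq n(H-C)-o(n)$. The entropy of $X$ given $\rho$ is thus at most $nC+o(n)$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{TheoCapacity}]
Let $t_n$ be the larger of $e^{-n\beta/4}$ and the failure probability of the reference protocol. By Lemma \ref{LemmReference}, $t_n\to0$, and $\mu$ $t_n$-shadows the empty run. For large $n$ we may apply Lemma \ref{LemmShadow} for $i=1,\dots,m$. The resulting protocol preserves $\tests$, and each of its terminal posteriors $35^mt_n$-shadows a terminal reference run. Fix one such run for each, and let the agents guess as they would after it. The error is at most $2\cdot35^mt_n$. For the finitely many remaining $n$, take $\varepsilon_n=1$ and let all agents pass.

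For the second part, choose $\delta\leq1$ with $C<\delta H<R$. Let $G$ be the sequence of the first $\lfloor\delta n\rfloor$ records if its probability is at least $2e^{-nR}$, and a dummy symbol otherwise. Then $G$ has at most $e^{nR}$ values. The dummy symbol has probability $o(1)$, so $G$ has entropy $\delta Hn-o(n)$. By Lemma \ref{LemmEntropy}, the functions of $G$ form the required test space.
\end{proof}

\begin{corollary}\label{CorError}
Let $P$ have at least two records, and let $0<\delta\leq1$. Protocols for $P^n$ that are $\lfloor\delta n\rfloor$-perfectly safe and have vanishing error exist if $h(\delta)+\delta\ln|\Sigma|<C$, and do not exist if $\delta H>C$. They exist for some $\delta>0$ if and only if there is no cut whose two sides are independent under $P$.

Suppose further that each record has an extra field with $v$ values, which only Eve sees. If $h(\delta)+\delta\ln|\Sigma|+\ln v<C$, the run can be made independent of her whole column together with any $\lfloor\delta n\rfloor$ records.
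\end{corollary}

\begin{proof}
Put $k=\lfloor\delta n\rfloor$. The first claim follows from Theorem \ref{TheoCapacity}, the bound $\dim\tests_k\leq\binom nk|\Sigma|^k$, and Lemma \ref{LemmEntropy}.

For the second we check, as in \cite{cn}, when $C$ is positive. If the two sides of a cut are independent, every admissible $r$ has $r([m])\geq H$, so $C\leq0$. Suppose that there is no such cut. For an ordering of the agents, let $r_i$ be the entropy of field $i$ given the earlier fields. This vector is admissible and has sum $H$, and its constraint for $B$ is strict when $B$ comes first. The average over all orderings therefore satisfies every constraint strictly, and so $C>0$.

For the last claim, protect the span of the functions $x\mapsto\prob(\zeta\mid x)\phi(x)$, where $\phi\in\tests_k$ and $\zeta$ ranges over Eve's $v^n$ columns. Its dimension is at most $v^n\dim\tests_k$. Since the run is independent of her column given the deal, preserving this space gives the stated independence.
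\end{proof}

\section{Concluding remarks}

For large tables of independent, identically distributed records, and an eavesdropper with no private information, we now know exactly when aggregation with perfect safety of linear order is possible. Apart from the trivial case of a single record, it is possible without error when no record is exposed, and with vanishing error when no cut has independent sides. Neither condition involves algebraic structure or symmetry.

Several questions remain. We have not determined the largest fraction $\delta$ of records that can be protected. For vanishing error and $P$ uniform on its support, Corollary \ref{CorError} places it between $(C-\ln2)/H$ and $C/H$. Without error, our bound loses a factor exponential in $m$, and we do not know whether this loss is needed. The thinning announcements come from a separation argument, so it would be valuable to sample them efficiently, or to realize them with uniform choices only. Finally, a version of Theorem \ref{TheoDichotomy} in which Eve sees a field of each record remains open.

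\begin{thebibliography}{99}

\bibitem{agm} N.~Alon, O.~Goldreich and Y.~Mansour. Almost $k$-wise independence versus $k$-wise independence. {\em Information Processing Letters} 88, 2003.

\bibitem{am} R.~J. Aumann and M.~Maschler. {\em Repeated Games with Incomplete Information.} MIT Press, 1995.

\bibitem{ah} P.~Austrin and J.~H{\aa}stad. Randomly supported independence and resistance. {\em SIAM Journal on Computing} 40, 2011.

\bibitem{chan} C.~Chan, N.~Kashyap, P.~K. Vippathalla and Q.~Zhou. One-shot perfect secret key agreement for finite linear sources. arXiv:1901.05817, 2019.

\bibitem{cn} I.~Csisz\'ar and P.~Narayan. Secrecy capacities for multiple terminals. {\em IEEE Transactions on Information Theory} 50, 2004.

\bibitem{dgl} L.~Devroye, L.~Gy\"orfi and G.~Lugosi. {\em A Probabilistic Theory of Pattern Recognition.} Springer, 1996.

\bibitem{shifted} D.~Fern\'andez-Duque. Perfectly secure data aggregation via shifted projections. arXiv:1505.02824, 2015.

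\bibitem{sadi} D.~Fern\'andez-Duque and V.~Goranko. Secure aggregation of distributed information: How a team of agents can safely share secrets in front of a spy. arXiv:1407.7582, 2014.

\bibitem{fw} M.~J. Fischer and R.~N. Wright. Multiparty secret key exchange using a random deal of cards. In {\em Advances in Cryptology, CRYPTO '91.}

\bibitem{hlo} S.~Hayakawa, T.~Lyons and H.~Oberhauser. Estimating the probability that a given vector is in the convex hull of a random sample. {\em Probability Theory and Related Fields} 185, 2023.

\bibitem{kn} E.~Kushilevitz and N.~Nisan. {\em Communication Complexity.} Cambridge University Press, 1997.

\bibitem{la} C.~T. Li and V.~Anantharam. One-shot variable-length secret key agreement approaching mutual information. arXiv:1809.01793, 2018.

\bibitem{mcs} M.~Mukherjee, S.~Chatterjee and A.~Sethi. Perfect secret key generation for a class of hypergraphical sources. arXiv:2601.10697, 2026.

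\bibitem{nn} S.~Nitinawarat and P.~Narayan. Perfect omniscience, perfect secrecy and Steiner tree packing. arXiv:1008.1079, 2010.

\bibitem{ow} A.~Orlitsky and A.~Wigderson. Secrecy enhancement via public discussion. In {\em IEEE International Symposium on Information Theory,} 1993.

\bibitem{rrg} B.~Rassouli, F.~E. Rosas and D.~G\"und\"uz. Data disclosure under perfect sample privacy. arXiv:1904.01711, 2019.

\bibitem{swanson} C.~M. Swanson and D.~R. Stinson. Combinatorial solutions providing improved security for the generalized Russian cards problem. arXiv:1207.1336, 2012.

\bibitem{swanson2} C.~M. Swanson and D.~R. Stinson. Additional constructions to solve the generalized Russian cards problem using combinatorial designs. {\em Electronic Journal of Combinatorics} 21(3), P3.29, 2014.

\bibitem{tng} H.~Tyagi, P.~Narayan and P.~Gupta. When is a function securely computable? arXiv:1007.2945, 2010.

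\end{thebibliography}

\end{document}
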